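# A short proof of the asymptotic optimality of a cross-validatory predictive approach to linear model selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chakrabarti and Samanta showed that a linear model chosen by its cross-validatory predictive density predicts asymptotically as well as an oracle. In this article we give a short proof of their theorem. We adjoin the unknown mean vector to the design matrix as an extra column. A single random variable, of expectation at most $2\sigma^2(p_n+1)$ when there are $p_n$ regressors, then controls the effect of the noise on all candidate models at once, and one application of Markov's inequality completes the proof. No moment inequality for quadratic forms, union bound over models or case-deletion formula is needed. The theorem therefore holds without its summability condition, and for errors that are merely uncorrelated with a common finite variance. The same is true of the companion theorem for unknown variance.

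*AMS 2000 subject classifications:* Primary 62J05; secondary 62F15.

*Keywords and phrases:* cross-validation, least squares, oracle, predictive density.

## Contents

1. Introduction
2. Main result – case with $\sigma^2$ known
3. Case with $\sigma^2$ unknown
4. The "model true" case
5. Concluding remarks

Appendix

References

## 1. Introduction

A regression model is seldom an exact description of the data, and is often best judged by how well it predicts. A natural benchmark for a model selection rule is then an oracle who knows the true regression and picks the candidate with the smallest prediction loss. The rule is called asymptotically optimal if the ratio of its loss to the oracle's tends to one.

For classical cross-validation [9], results of this kind were obtained by Li [7] and Shao [8]. A Bayesian counterpart scores each model by the predictive density of one part of the data given the other. It goes back to Geisser and Eddy [5] and underlies the geometric intrinsic Bayes factor of Berger and Pericchi [1]. Later discussions of how to split the data may be found in [4] and [10]. Chakrabarti and Samanta [3] proved that this criterion is asymptotically optimal for linear models. Our purpose is to give a simpler proof of their main result, Theorem 2.1 of [3].

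The proof in [3], which is the only one we know of, follows the method of Li. It expands the criterion and treats separately four families of linear and quadratic forms in the errors. Each family is controlled by Whittle's moment inequalities [11] and a union bound over the models. A fifth, deterministic, term is handled by a case-deletion formula and a matrix inversion identity. We do not expand the residual sums of squares of the training samples at all. We bound them above by inserting the full-sample estimate, and below by enlarging the design.

The ingredients have precedents. Adjoining the true mean to a model before applying the Cauchy–Schwarz inequality is a familiar device in the theory of Gaussian model selection [2]; see Giraud ([6], Chapter 2), where it is applied to each model separately. Comparisons with the full model occur in the proof of Lemma 3.1 of [3]. Our upper bound for the training samples is inequality (6.10) of [3], applied to the data in place of their mean and given a one-line proof. In the related problem of model averaging, Zhang [12] has also replaced the customary conditions for optimality by more interpretable ones. What we add is the observation that one enlarged design, common to all the models, makes a model-by-model probability calculation unnecessary here.

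We now describe the setup, which is that of [3]. We observe $y=\mu+e\in\mathbb R^n$ and an $n\times p_n$ matrix $X$ of explanatory variables. Both $X$ and the unknown mean $\mu$ are treated as non-random. Except in Section 4, we assume of the errors only that

$$E(e)=0,\qquad E(ee')=\sigma^2I_n,$$

with $0<\sigma^2<\infty$ fixed. The model space $\mathcal A_n$ is a collection of nonempty subsets $\alpha$ of $\{1,\dots,p_n\}$. Model $\alpha$ has size $p_n(\alpha)$ and postulates $y\sim N(X(\alpha)\beta,\sigma^2I_n)$, where $X(\alpha)$ consists of the columns of $X$ indexed by $\alpha$.

There are $r$ training samples, each a fixed set of $n-k$ of the $n$ observations. A subscript $i$ on a vector or on a design matrix means that only the rows in the $i$-th training sample are kept. As in [3], each $X_i'(\alpha)X_i(\alpha)$ is nonsingular, and every observation belongs to equally many training samples. That number must be $r\rho_n$, where $\rho_n=(n-k)/n$. Hence

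$$\frac1r\sum_{i=1}^r\|v_i\|^2=\rho_n\|v\|^2\qquad\text{for every }v\in\mathbb R^n.\tag{1.1}$$

Let $m_\alpha$ denote the likelihood under model $\alpha$ integrated against the prior. The predictive density of the remaining observations given $y_i$ is $m_\alpha(y)/m_\alpha(y_i)$. The selected model $\hat\alpha_n$ is any maximizer of

$$\mathrm{CV}(\alpha)=\frac1r\sum_{i=1}^r\log\frac{m_\alpha(y)}{m_\alpha(y_i)}.\tag{1.2}$$

Model $\alpha$ predicts a future replicate of $y$ by $P(\alpha)y$, where $P(\alpha)$ is the orthogonal projection onto the column space of $X(\alpha)$. Its loss is $L_n(\alpha)=\|\mu-P(\alpha)y\|^2/n$, its risk is $R_n(\alpha)=EL_n(\alpha)$, and an oracle model $\alpha_n^L$ is a minimizer of $L_n$. With $\Delta_n(\alpha)=\|\mu-P(\alpha)\mu\|^2/n$, Pythagoras' theorem gives

$$nL_n(\alpha)=n\Delta_n(\alpha)+\|P(\alpha)e\|^2,\qquad nR_n(\alpha)=n\Delta_n(\alpha)+\sigma^2p_n(\alpha).\tag{1.3}$$

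Section 2 contains the main theorem and the one lemma on which it rests. Sections 3 and 4 use the same lemma to recover the other theorems of [3], for unknown variance and for a model space containing a correct model. Section 5 has some closing comments, and the proofs are collected in the Appendix. Maxima and minima are over $\mathcal A_n$ unless otherwise indicated.

## 2. Main result – case with $\sigma^2$ known

Write

$$S(\alpha)=\min_\beta\|y-X(\alpha)\beta\|^2,\qquad S_i(\alpha)=\min_\beta\|y_i-X_i(\alpha)\beta\|^2,\qquad \bar S(\alpha)=\frac1r\sum_{i=1}^rS_i(\alpha),$$

and

$$D(\alpha)=\frac1r\sum_{i=1}^r\log\frac{|X'(\alpha)X(\alpha)|}{|X_i'(\alpha)X_i(\alpha)|}.$$

Since $X'(\alpha)X(\alpha)-X_i'(\alpha)X_i(\alpha)$ is nonnegative definite, $D(\alpha)\ge0$.

With the flat prior on $\beta$, a Gaussian integral gives

$$m_\alpha(y)=(2\pi\sigma^2)^{-(n-p_n(\alpha))/2}\,|X'(\alpha)X(\alpha)|^{-1/2}\exp\{-S(\alpha)/(2\sigma^2)\},$$

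and likewise for $y_i$. Thus maximizing (1.2) amounts to minimizing

$$\Gamma(\alpha)=\frac1n\left[S(\alpha)-\bar S(\alpha)+\sigma^2D(\alpha)\right],\tag{2.1}$$

which is criterion (2.1) of [3].

Put $\lambda_n=\log(1/\rho_n)$ and $\bar a_n(\alpha)=D(\alpha)-p_n(\alpha)\lambda_n$. In the notation of [3], $\bar a_n(\alpha)=r^{-1}\sum_i a_{in}(\alpha)$. We use conditions (2.3) and (2.7) of that paper, namely

$$\frac{p_n\lambda_n}{\min_\alpha nR_n(\alpha)}\to0\tag{2.2}$$

and

$$\max_\alpha\frac{\bar a_n(\alpha)}{nR_n(\alpha)}\to0.\tag{2.3}$$

We now enlarge the design. Let $Q$ and $Q_i$ be the orthogonal projections onto the column spaces of $[X\ \ \mu]$ and $[X_i\ \ \mu_i]$, respectively, and let

$$W=\|Qe\|^2+\frac1r\sum_{i=1}^r\|Q_ie_i\|^2.$$

Note that $W$ does not depend on $\alpha$. The projections are non-random and have rank at most $p_n+1$, so

$$E(W)\le2\sigma^2(p_n+1).\tag{2.4}$$

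The following lemma is purely deterministic.

**Lemma 2.1.** *For every value of $e$ and every $\alpha\in\mathcal A_n$,*

$$|S(\alpha)-e'e-nL_n(\alpha)|\le2\sqrt{W\,nL_n(\alpha)}\tag{2.5}$$

*and*

$$\rho_n\,e'e-W\le\bar S(\alpha)\le\rho_nS(\alpha).\tag{2.6}$$

When $\rho_n\to0$, (2.2) and (2.4) make $W$ negligible in comparison with every $nL_n(\alpha)$. This leads to the main result.

**Theorem 2.1.** *Assume (2.2), (2.3) and $(n-k)/n\to0$. Then*

(a) $\displaystyle\max_\alpha\frac{\left|\Gamma(\alpha)-\frac{k}{n^2}e'e-L_n(\alpha)\right|}{L_n(\alpha)}\xrightarrow{p}0$;

(b) $\displaystyle\frac{L_n(\hat\alpha_n)}{\min_\alpha L_n(\alpha)}\xrightarrow{p}1$.

The Appendix begins with the proofs of these two statements.

**Remark 2.1.** Conclusions (a) and (b) are exactly those of Theorem 2.1 of [3]. That theorem assumes in addition that the errors are independent and that, for some positive integer $m$, they have finite moments of order $4m$ and

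$$\sum_{\alpha\in\mathcal A_n}[nR_n(\alpha)]^{-m}\to0.\tag{2.7}$$

Condition (2.7) does not follow from (2.2). For instance, let $\mathcal A_n$ consist of all nonempty subsets of $p_n=\lfloor\sqrt n\rfloor$ regressors, with $\Delta_n(\alpha)$ uniformly bounded away from $0$ and $\infty$. Then (2.2) holds because $\lambda_n\le\log n$, while the sum in (2.7) tends to infinity for every $m$.

## 3. Case with $\sigma^2$ unknown

For unknown variance, the criterion minimized in [3] is

$$\Gamma^*(\alpha)=\log S(\alpha)-\frac{\rho_n}{r}\sum_{i=1}^r\log S_i(\alpha)+\frac{D(\alpha)}n.\tag{3.1}$$

In this section $\hat\alpha_n$ denotes a minimizer of $\Gamma^*$. Let $S_i$ be the residual sum of squares of $y_i$ regressed on all the columns of $X_i$. Conditions (3.3)–(3.6) of [3] are

$$\liminf_{n\to\infty}\min_\alpha\Delta_n(\alpha)>0,\tag{3.2}$$

$$\rho_n\log n\to0,\qquad p_n\lambda_n/n\to0,\qquad\|\mu\|^2=O(n),\tag{3.3}$$

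$$\max_\alpha\bar a_n(\alpha)/n\to0,\tag{3.4}$$

$$P\Big[\sum_{i=1}^r\log S_i>0\Big]\to1.\tag{3.5}$$

The maximum in (3.4) is not displayed in [3], but the condition is used there uniformly in $\alpha$. Given (3.3), it also follows from (2.3), which is a standing assumption there.

**Lemma 3.1.** *If (3.3)–(3.5) hold, then $\max_\alpha|\Gamma^*(\alpha)-\log S(\alpha)|\xrightarrow{p}0$.*

Together with (2.5), this gives Theorem 3.1 of [3], again without (2.7), independence or higher moments.

**Theorem 3.1.** *If (3.2)–(3.5) hold, then $L_n(\hat\alpha_n)/L_n(\alpha_n^L)\xrightarrow{p}1$.*

**Remark 3.1.** Exact integration against the prior $1/\sigma^2$ gives a criterion slightly different from (3.1), because the degrees of freedom depend on $p_n(\alpha)$. We check in the Appendix that Theorem 3.1 holds for that criterion too.

## 4. The "model true" case

Let $\sigma^2$ be known again, and suppose that the set $\mathcal A_n^c=\{\alpha:\Delta_n(\alpha)=0\}$ of correct models is nonempty. Let $\alpha_n^c$ be a correct model of least dimension, and put $d_n(\alpha)=p_n(\alpha)-p_n(\alpha_n^c)$. We assume that the column space of $X(\alpha_n^c)$ is properly contained in that of every other correct model. This nesting is also used in [3], where $P(\alpha)-P(\alpha_n^c)$ is treated as a projection.

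We retain conditions (4.2), (4.6), (4.14) and (4.16) of [3]:

$$\frac{p_n\lambda_n}{\min_{\alpha\in\mathcal A_n\setminus\mathcal A_n^c}nR_n(\alpha)}\to0,\qquad\max_{\alpha\in\mathcal A_n^c}\frac{\bar a_n(\alpha)}{p_n(\alpha)\lambda_n}\to0,\tag{4.1}$$

$$\max_{\alpha\in\mathcal A_n^c\setminus\{\alpha_n^c\}}\frac{|\bar a_n(\alpha)-\bar a_n(\alpha_n^c)|}{d_n(\alpha)\lambda_n}\to0,\qquad\sum_{\alpha\in\mathcal A_n^c\setminus\{\alpha_n^c\}}\frac1{\lambda_n^{2m}d_n(\alpha)^m}\to0.\tag{4.2}$$

Here $m$ is a positive integer, and the errors are now independent with uniformly bounded moments of order $4m$.

Lemma 2.1 eliminates the incorrect models. To compare the correct models with one another, and only for that purpose, we use Theorem 2 of Whittle [11] in the following form. For such errors and any non-random orthogonal projection $\Pi$ of rank $d$,

$$E|e'\Pi e-\sigma^2d|^{2m}\le Cd^m,\tag{4.3}$$

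where $C$ depends only on $m$ and the moment bound.

**Theorem 4.1.** *Under the assumptions of this section, if $(n-k)/n\to0$, then with probability tending to one $\hat\alpha_n=\alpha_n^c$ and $L_n(\hat\alpha_n)=\min_\alpha L_n(\alpha)$.*

This gives Theorems 4.1 and 4.2 of [3] without the two summability conditions numbered (4.1) and (4.5) in that paper.

## 5. Concluding remarks

The proof shows why the criterion is optimal. Under (2.2), the squared bias of every candidate dominates all the noise that the enlarged design can absorb. The number of candidates is therefore irrelevant. For the same reason, the argument does not replace that of Li [7] in problems where the bias and variance of the best model are of the same order.

Chakrabarti and Samanta also ask whether $k/n\to1$ is needed. It cannot simply be deleted from Theorem 2.1. Let $n$ be a multiple of $4$, let the errors be independent and normal, and take the two halves of the data as the training samples. Let $\mu$ equal $3$ on the first half and $-1$ on the second. Consider two models with one regressor each, $(1,1,\dots,1)'$ and $(1,-1,\dots,1,-1)'$. Then $\bar a_n\equiv0$, the losses and risks of the two models tend to $4$ and $5$, and (2.2), (2.3) and (2.7) all hold. However, the first model fits $\mu$ exactly on each half, while the second regressor is orthogonal to $\mu$ on each half. By the law of large numbers, the two values of $\Gamma$ tend to $\sigma^2/2+4$ and $\sigma^2/2+5/2$. So the second model is selected with probability tending to one, and the ratio in Theorem 2.1(b) tends to $5/4$.

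## Appendix

*Proof of Lemma 2.1.* Let $h=\mu-P(\alpha)y$. Then $\|h\|^2=nL_n(\alpha)$ and

$$S(\alpha)=\|e+h\|^2=e'e+nL_n(\alpha)+2e'h.$$

Since $h$ lies in the range of $Q$, we have $|e'h|=|(Qe)'h|\le\sqrt W\,\|h\|$. This proves (2.5).

For every $\beta$, the vector $y_i-X_i(\alpha)\beta$ differs from $e_i$ by an element of the range of $Q_i$. Its length is therefore at least $\|(I-Q_i)e_i\|$. On the other hand, when $\beta$ is the full-sample least squares estimate, this vector equals $e_i+h_i$. Thus

$$\|e_i\|^2-\|Q_ie_i\|^2\le S_i(\alpha)\le\|e_i+h_i\|^2.$$

Averaging over $i$ and using (1.1) gives (2.6). $\square$

*Proof of Theorem 2.1.* Write $\ell=nL_n(\alpha)$ and $G(\alpha)=S(\alpha)-\bar S(\alpha)-(1-\rho_n)e'e$, so that

$$n\Gamma(\alpha)-\tfrac kn\,e'e=G(\alpha)+\sigma^2D(\alpha).\tag{A.1}$$

By (2.6), $(1-\rho_n)(S(\alpha)-e'e)\le G(\alpha)\le S(\alpha)-e'e+W$. Hence, by (2.5),

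$$(1-\rho_n)\ell-2\sqrt{W\ell}\ \le\ G(\alpha)\ \le\ \ell+2\sqrt{W\ell}+W.\tag{A.2}$$

Let $b_n=\min_\alpha nR_n(\alpha)$. Since $\lambda_n\to\infty$, (2.2) gives $p_n/b_n\to0$. Therefore $W/b_n\xrightarrow{p}0$, by (2.4) and Markov's inequality. Also, by (1.3), for all large $n$ and all $\alpha$,

$$\ell\ge nR_n(\alpha)-\sigma^2p_n\ge\tfrac12nR_n(\alpha)\ge\tfrac12b_n.$$

Denote the maximum in (a) by $\varepsilon_n$. Divide (A.1) and (A.2) by $\ell$, and use $0\le D(\alpha)\le p_n\lambda_n+\bar a_n(\alpha)$. This gives

$$\varepsilon_n\le\rho_n+2\sqrt{\frac{2W}{b_n}}+\frac{2W}{b_n}+2\sigma^2\left[\frac{p_n\lambda_n}{b_n}+\max_\alpha\frac{\bar a_n(\alpha)}{nR_n(\alpha)}\right]\xrightarrow{p}0,$$

which is (a). Finally, $\Gamma(\hat\alpha_n)\le\Gamma(\alpha_n^L)$ yields $(1-\varepsilon_n)L_n(\hat\alpha_n)\le(1+\varepsilon_n)L_n(\alpha_n^L)$. As $L_n(\hat\alpha_n)\ge L_n(\alpha_n^L)$, this proves (b). $\square$

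This completes the proof of the main theorem. The remaining proofs concern Sections 3 and 4.

*Proof of Lemma 3.1.* Let $B_n$ be the event that $\sum_i\log S_i>0$ and $\|y\|^2\le n^2$. Since $E\|y\|^2=O(n)$, Markov's inequality and (3.5) give $P(B_n)\to1$. From the definitions, $S_i\le S_i(\alpha)\le S(\alpha)\le\|y\|^2$. So on $B_n$, for all $\alpha$,

$$0<\frac1r\sum_{i=1}^r\log S_i(\alpha)\le\log S(\alpha)\le2\log n.\tag{A.3}$$

Consequently, on $B_n$,

$$\max_\alpha|\Gamma^*(\alpha)-\log S(\alpha)|\le2\rho_n\log n+\frac{p_n\lambda_n}n+\max_\alpha\frac{\bar a_n(\alpha)}n,$$

which tends to zero by (3.3) and (3.4). $\square$

*Proof of Theorem 3.1.* We work on $B_n$ and let $\eta_n$ be the maximum in Lemma 3.1. From $\Gamma^*(\hat\alpha_n)\le\Gamma^*(\alpha_n^L)$ we get $S(\hat\alpha_n)\le\exp(2\eta_n)S(\alpha_n^L)$.

By (3.2) and (1.3), there is a $\delta>0$ such that $\min_\alpha L_n(\alpha)\ge\delta$ for all large $n$. Put $\zeta_n=2\sqrt{W/(n\delta)}$. Condition (3.3) implies $p_n/n\to0$, so $\zeta_n\xrightarrow{p}0$ by (2.4). Now (2.5) gives

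$$(1-\zeta_n)L_n(\hat\alpha_n)-(1+\zeta_n)L_n(\alpha_n^L)\le\frac{S(\hat\alpha_n)-S(\alpha_n^L)}n\le\{\exp(2\eta_n)-1\}\frac{\|y\|^2}n.$$

The right side is $o_p(1)$. Division by $L_n(\alpha_n^L)\ge\delta$ finishes the proof. $\square$

*Proof of the assertion in Remark 3.1.* Write $q=p_n(\alpha)$, and let $g(t)$ be the logarithm of Euler's gamma function at $t/2$. On $B_n$ we have $S_i(\alpha)>0$, which forces $q<n-k$, so the training posteriors are proper. Integration against $d\beta\,d\sigma^2/\sigma^2$ gives

$$\log m_\alpha(y)=g(n-q)-\tfrac12\log|X'(\alpha)X(\alpha)|-\tfrac{n-q}2\log(\pi S(\alpha)),$$

and likewise for $y_i$. Up to an additive constant free of $\alpha$, the quantity $-2\,\mathrm{CV}(\alpha)/n$ therefore equals

$$\Gamma^*(\alpha)-\frac qn\Big[\log S(\alpha)-\frac1r\sum_{i=1}^r\log S_i(\alpha)\Big]+\frac2n\big[g(n)-g(n-q)-g(n-k)+g(n-k-q)\big].$$

Since $q/n<\rho_n$, the second term is $O(\rho_n\log n)$ on $B_n$, uniformly in $\alpha$, by (A.3). So is the third, by the mean value theorem and the standard bound $\sup_{1\le t\le n}|g'(t)|=O(\log n)$. Thus Lemma 3.1 holds with this expression in place of $\Gamma^*$. The proof of Theorem 3.1 uses nothing else about the criterion. $\square$

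*Proof of Theorem 4.1.* We first exclude the incorrect models, if there are any. Let $b_n$ now be the minimum of $nR_n(\alpha)$ over these models. As in the proof of Theorem 2.1, $W/b_n\xrightarrow{p}0$, and for large $n$ we have $nL_n(\alpha)\ge b_n/2$ for every incorrect $\alpha$. Relations (A.1) and (A.2) hold for any model, and $D(\alpha)\ge0$. Hence, with probability tending to one,

$$n\Gamma(\alpha)-\tfrac kn\,e'e\ge b_n/4\qquad\text{for all incorrect }\alpha.$$

On the other hand, $nL_n(\alpha_n^c)=\|P(\alpha_n^c)e\|^2\le W$. So (A.1), (A.2) and (4.1) give, for large $n$,

$$n\Gamma(\alpha_n^c)-\tfrac kn\,e'e\le4W+2\sigma^2p_n\lambda_n=o_p(b_n).$$

With probability tending to one, then, $\alpha_n^c$ has both a smaller criterion and a smaller loss than every incorrect model.

Now let $\alpha\ne\alpha_n^c$ be correct, and put $d=d_n(\alpha)$. By nesting, $\Pi=P(\alpha)-P(\alpha_n^c)$ is a projection of rank $d$, and

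$$L_n(\alpha_n^c)\le L_n(\alpha),\qquad S(\alpha_n^c)-S(\alpha)=e'\Pi e,\qquad\bar S(\alpha)\le\bar S(\alpha_n^c).$$

By (2.1) and the first part of (4.2), for large $n$ and all such $\alpha$,

$$n[\Gamma(\alpha)-\Gamma(\alpha_n^c)]\ge\tfrac12\sigma^2d\lambda_n-e'\Pi e.$$

Once $\lambda_n\ge4$, Markov's inequality and (4.3) give

$$P[\Gamma(\alpha)\le\Gamma(\alpha_n^c)]\le P\big[e'\Pi e-\sigma^2d\ge\tfrac14\sigma^2d\lambda_n\big]\le\frac{C(4/\sigma^2)^{2m}}{\lambda_n^{2m}d^m}.$$

The sum of these bounds tends to zero by the second part of (4.2), and both assertions follow. $\square$
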